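# Deflation with Random Tie-Breaking Decomposes Random Tensors up to a Logarithmic Factor of the Generic Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deflation-based canonical polyadic decomposition (DCPD) algorithm fits $R$ rank-1 terms by subtracting rank-1 approximations and then refitting the terms cyclically. Da Silva, Comon and de Almeida conjectured that it converges to an exact decomposition with high probability under a suitable distribution. We study real $n\times\cdots\times n$ tensors of fixed order $d\ge3$ whose factors have independent centered Gaussian or uniform entries. First, suppose that each rank-1 step chooses at random among the locally best approximations whose norm is within a small fixed tolerance of the largest. For large $n$, DCPD then converges linearly to the true terms with high probability whenever $R\le c\,n^{d-1}/\log n$. This is within a logarithmic factor of the rank at which the terms stop being identifiable. Second, for three-way tensors with Gaussian factors, the unmodified algorithm with best rank-1 approximations does so whenever $R\le n^{3/2}/\operatorname{polylog}n$. Both results bound the number of rank-1 approximations, not their cost.

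## I. Introduction

The canonical polyadic (CP) decomposition writes a tensor as a sum of rank-1 terms. It is useful in source separation and latent variable models because the terms can be identifiable even when their number $R$ far exceeds the dimension $n$. For order $d$, counting parameters puts the limit at $R=n^d/(d(n-1)+1)$, which is asymptotically the generic rank.

A matrix can be decomposed by repeatedly subtracting its best rank-1 approximation. For tensors, such a subtraction may increase the rank [3]. One pass of deflation is exact only under special conditions [4], and it is accurate for nearly orthogonal terms [5]. Da Silva, Comon and de Almeida [1], [2] proposed to repair it by iteration: their DCPD algorithm adds each term back to the residual in turn and approximates again. They proved that the residual norm does not increase. They conjectured that it tends to zero with high probability under some absolutely continuous law [1, Conjecture V.8], and their simulations pointed to a uniform one. We address the question for typical inputs, where the factor entries are independent and all terms have almost the same norm.

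The closest guarantee known to us is due to Anandkumar, Ge and Janzamin [6]. For $d=3$, they combine alternating rank-1 updates with a coordinate descent correction. They obtain local convergence for $R=o(n^{3/2})$ and global convergence for $R=O(n)$. Sum-of-squares and spectral algorithms reach $n^{3/2}/\operatorname{polylog}n$ for random symmetric tensors [7], [8], and there is evidence that polynomial time cannot go much further [9]. Jha, Mazzali and Xu [10] use superpolynomial-time relaxations to recover symmetric Rademacher terms with correlation $1-o(1)$, for $d=3,4$ and ranks up to $n^{d-1}/\operatorname{polylog}n$. None of these results applies to DCPD, in which every subtraction leaves an error that affects all later steps.

This paper makes three contributions. First, we prove that DCPD converges linearly to the true terms, with high probability, for every $d\ge3$ and $R\le c\,n^{d-1}/\log n$, provided that near-ties between locally best rank-1 approximations are broken at random. No initial guess and no extra terms are needed. Choosing among near-best options is the semi-greedy rule of Hart and Shogan [11]. Here it affects only the first pass.

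Second, for $d=3$, Gaussian factors and $R\le n^{3/2}/\operatorname{polylog}n$, we prove convergence with high probability for all ways of breaking near-ties simultaneously. This includes the best rank-1 approximation assumed in [1].

Third, we give a method for proving that the iterates stay as incoherent as independent random vectors. The role of such incoherence is familiar from leave-one-out analysis [12], and concentration of implicitly defined solutions is studied in [13]. In our argument, incoherence bounds the derivative of the iterates with respect to the factors. Pisier's inequality [14] and the sign symmetries of the CP model then return incoherence with room to spare, and a continuation argument closes the loop.

As in [1], the rank-1 step is treated as given. It is NP-hard in general [15], and no polynomial running time is claimed.

Section II fixes notation, and Section III describes the algorithm and states the theorems. Section IV analyzes one rank-1 step. Section V analyzes the whole deflation. The probabilistic tools are collected in the Appendix.

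## II. Notation

Tensors belong to $(\mathbb R^n)^{\otimes d}$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a tensor and the operator norm of a matrix or linear map. The Euclidean norm of a vector, or of an array of vectors, is $|\cdot|$. We put $\Lambda=\log n$. Constants $C$ may change from line to line, and $n$ is always sufficiently large.

For $x=(x^1,\dots,x^d)\in(\mathbb R^n)^d$, let $[x]=x^1\otimes\cdots\otimes x^d$. We call $z$ *unit* if every $z^k$ has norm one. The spectral norm is $\|\mathcal Y\|_\sigma=\max_{z\text{ unit}}\langle\mathcal Y,[z]\rangle$. The derivative of $x\mapsto[x]$ is $J_x$. Thus $x\mapsto\langle\mathcal N,[x]\rangle$ has gradient $J_x^*\mathcal N$, and we write $H_x(\mathcal N)$ for its Hessian. Telescoping gives

$$[x]-[x']=\sum_{k=1}^d J_{y(k)}(x-x')^{(k)}, \tag{1}$$

where each mode of $y(k)$ is taken from $x$ or $x'$, and $w^{(k)}$ is $w$ with all modes except $k$ set to zero.

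For an array $y=(y_i)_{i\le R}$, let $J_y=[J_{y_1}\cdots J_{y_R}]$. Restrictions to a set $I$ of labels are written $y_I$ and $J_{y,I}$. Up to reordering, the mode-$k$ part of $J_y$ is the Kronecker product of an identity with the Khatri–Rao matrix whose columns are $\bigotimes_{m\ne k}y_i^m$.

## III. Description of the Algorithm and Main Results

### A. Random model

Let

$$\mathcal T=\sum_{i=1}^R\mathcal A_i,\qquad \mathcal A_i=[a_i].$$

The entries of the vectors $a_i^k$ are $n^{-1/2}\zeta(g_s)$, where the $g_s$ are independent standard Gaussian variables. The function $\zeta$ is odd and $C^1$, has bounded derivative, and satisfies $\mathbb E\zeta(g_s)^2=1$. This covers Gaussian entries and centered uniform entries.

### B. Deflation-based CP decomposition

Start with $\mathcal X_1=\dots=\mathcal X_R=0$. In sweep $l=1,2,\dots$, perform for $i=1,\dots,R$

$$\mathcal Y\leftarrow\mathcal T-\sum_{j\ne i}\mathcal X_j,\qquad \mathcal X_i\leftarrow\phi(\mathcal Y),$$

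where $\phi$ is a rank-1 approximation method. This is the DCPD algorithm of [1]. Let $\mathcal X[i,l]$ be the value computed in sweep $l$, and let $\mathcal E[l]=\mathcal T-\sum_i\mathcal X[i,l]$.

Fix a tolerance $\eta>0$. A *candidate* for $\mathcal Y$ is a local minimizer $\mathcal X$ of $\|\mathcal Y-\mathcal X\|$ among rank-1 tensors such that

$$\|\mathcal X\|\ge(1-\eta)\|\mathcal Y\|_\sigma .$$

A best rank-1 approximation has norm $\|\mathcal Y\|_\sigma$, so it is a candidate. Under *random tie-breaking*, $\phi(\mathcal Y)$ is a uniformly chosen candidate. If the set of candidates is empty or infinite, any best approximation is returned.

### C. Main results

We say that a run *converges at rate $q$* if, for some permutation $\pi$,

$$\|\mathcal E[l]\|\le q\|\mathcal E[l-1]\|\quad(l\ge2),\qquad \sum_i\|\mathcal X[i,l]-\mathcal A_{\pi(i)}\|^2\le Rq^{2l}\quad(l\ge1).$$

In both theorems, $\nu>0$ and $0<\eta\le\eta_0$ are fixed, where $\eta_0>0$ depends only on $d$.

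**Theorem III.1.** *Let $d\ge3$. There are $c,C>0$, depending on $d,\zeta,\eta,\nu$, with the following property. If $n$ is large and $R\le c\,n^{d-1}/\log n$, then with probability at least $1-n^{-\nu}$, DCPD with random tie-breaking converges at rate*

$$q=C\left(\sqrt{\frac{R\log n}{n^{d-1}}}+\frac{\log^4n}{n^{1/4}}\right)\le\frac12 .$$

*From the second sweep on, the only candidate is the best rank-1 approximation.*

**Theorem III.2.** *Let $d=3$ and let the factors be Gaussian. There is a constant $C_2$ with the following property. If $n$ is large and $R\le n^{3/2}/(\log n)^{C_2}$, then with probability at least $1-n^{-\nu}$, every run in which each $\phi(\mathcal Y)$ is a candidate converges at rate $1/2$. In particular, this holds when $\phi$ is the best rank-1 approximation.*

In the notation of [1], each theorem gives $F_L[\beta]\ge1-n^{-\nu}$ for all $L$, with the single angle $\beta=\pi/6$.

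The two ranges differ because of the order in which the terms are removed. Fix a unit $z$ and retain only the terms with $\langle\mathcal A_j,[z]\rangle>0$. Their sum typically has inner product of order $R/n^{d/2}$ with $[z]$. Beyond $n^{d/2}$, an unfavorable order can therefore leave a residual with a large spurious rank-1 direction. Random tie-breaking avoids such orders.

## IV. Rank-1 Approximation

This section is deterministic. We first study the approximation near one true term, and then identify all candidates.

Call $(a,\mathcal N)$ *$\epsilon$-regular* if:

- $\big||a^k|-1\big|<\epsilon$ for every $k$;
- $\|\mathcal N\|_\sigma<2^{d+3}$;
- $|\langle\mathcal N,[z]\rangle|<\epsilon$ for every unit $z$ with $z^k=a^k/|a^k|$ for some $k$.

These are open conditions, and they do not require $\mathcal N$ to be small. To remove the scaling ambiguity of the factors, put $V_a=\{u:u^k\perp a^k\text{ for }k\ge2\}$.

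**Lemma IV.1.** *There are $r_0,\epsilon_0,C>0$, depending only on $d$, such that the following holds whenever $(a,\mathcal N)$ is $\epsilon$-regular and $\epsilon\le\epsilon_0$.*

*(i) Among rank-1 tensors within distance $r_0$ of $[a]$, the function $\|[a]+\mathcal N-\mathcal X\|^2$ has exactly one critical point. It is a local minimizer and equals $[x]$, where $x=a+u$, $u\in V_a$ and $|u|\le C\epsilon$. This* local solution *$x$ depends smoothly on $(a,\mathcal N)$.*

*(ii) Its directional derivatives satisfy $|\dot u|\le C|J_x^*\dot{\mathcal N}|+C\epsilon|\dot a|$.*

*(iii) Let $(a,\tilde{\mathcal N})$ be $\epsilon$-regular, let $|\tilde x-a|\le\epsilon$, and put $e=J_{\tilde x}^*([a]+\tilde{\mathcal N}-[\tilde x])$. Then*

$$|x-\tilde x|\le C\big(|e|+\operatorname{dist}(\tilde x-a,V_a)+|J_x^*(\mathcal N-\tilde{\mathcal N})|\big).$$

*In particular, $|u|\le C|J_x^*\mathcal N|$.*

*Proof.* For $w\in V_a$, the $d$ terms of $J_aw$ are orthogonal, so $\|J_aw\|=(1+O(\epsilon))|w|$. Consequently, for all $w$,

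$$|w|\le C|J_a^*J_aw|+C\operatorname{dist}(w,V_a). \tag{2}$$

Every nonzero block of $H_a(\mathcal N)$ contracts $\mathcal N$ with $d-2\ge1$ of the vectors $a^k$. Thus, if $x$ and $x'$ lie within distance $r\le1$ of $a$,

$$\|H_{x'}([a]+\mathcal N-[x])\|\le C(\epsilon+r). \tag{3}$$

A rank-1 tensor within a small distance $r$ of $[a]$ has factor lines at angle $O(r)$ from the $a^k$. After rescaling its factors, it equals $[a+u]$ with $u\in V_a$ and $|u|\le Cr$. So $u\mapsto[a+u]$ is a chart.

Write $\mathcal E=[a]+\mathcal N-[x]$. In this chart, $\frac12\|\mathcal E\|^2$ has Hessian $J_x^*J_x-H_x(\mathcal E)$, restricted to $V_a$. By (3), this is at least $\frac12I$ on a ball of fixed radius. The gradient at $u=0$ is $O(\epsilon)$. Strong convexity and the implicit function theorem give (i). The minimizer is also critical in all the factor variables, so $J_x^*\mathcal E=0$.

Differentiating this identity gives

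$$J_x^*J_x\dot u=J_x^*\dot{\mathcal N}+J_x^*(J_a-J_x)\dot a+H_x(\mathcal E)(\dot a+\dot u).$$

Differentiating $\langle u^k,a^k\rangle=0$ gives $\operatorname{dist}(\dot u,V_a)\le C\epsilon|\dot a|$. Now (2) and (3) imply (ii).

Finally, with $\tilde{\mathcal E}=[a]+\tilde{\mathcal N}-[\tilde x]$,

$$J_x^*([x]-[\tilde x])=J_x^*(\mathcal N-\tilde{\mathcal N})+J_x^*\tilde{\mathcal E}.$$

Up to errors $O(\epsilon|x-\tilde x|)$, the left side is $J_a^*J_a(x-\tilde x)$, and the last term is $e$ by (3). Hence (2) gives (iii). The special case is $\tilde x=a$, $\tilde{\mathcal N}=0$. ∎

**Lemma IV.2.** *Let $U$ be a nonempty set of labels whose terms $\mathcal A_j$ are at mutual distance at least one. Suppose that $(a_j,\mathcal Y-\mathcal A_j)$ is $\epsilon$-regular for each $j\in U$, and that for every unit $z$,*

$$|\langle\mathcal Y,[z]\rangle|\le\max_{j\in U}|\langle\mathcal A_j,[z]\rangle|^{1-2/d}+\epsilon. \tag{4}$$

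*If $C\epsilon\le\eta\le\eta_0$, the candidates for $\mathcal Y$ are exactly the $|U|$ tensors given by the local solutions.*

*Proof.* The hypotheses give $\|\mathcal Y\|_\sigma=1+O(\epsilon)$. The local solutions give distinct tensors of norm $1+O(\epsilon)$, so these are candidates.

Conversely, write a candidate as $\lambda[z]$ with $z$ unit and $\lambda>0$. Stationarity gives $\lambda=\langle\mathcal Y,[z]\rangle$, and $\lambda=1+O(\eta)$. By (4), we can choose the signs of the factors so that $z$ is within $C\sqrt\eta$ of $(\pm a_j^1,a_j^2,\dots,a_j^d)$ for some $j\in U$. Then $\lambda=\pm1+O(\sqrt\eta)$, so the sign is positive. For small $\eta_0$, the candidate lies within $r_0$ of $\mathcal A_j$, and Lemma IV.1(i) applies. ∎

## V. Deflation

We first analyze a run whose order is fixed in advance. Put $x_{i,0}=a_i$. For $l\ge1$ and $i=1,\dots,R$, let $x_{i,l}=a_i+u_{i,l}$ be the local solution for $(a_i,\mathcal N_{i,l})$, where

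$$\mathcal N_{i,l}=\sum_{j<i}(\mathcal A_j-[x_{j,l}])+\sum_{j>i}(\mathcal A_j-\mathbf 1_{l>1}[x_{j,l-1}]). \tag{5}$$

This *tracked run* is defined as long as these pairs are $\epsilon_0$-regular. We write $x_l$ and $u_l$ for the arrays of sweep $l$. At step $(i,l)$, the tensor being approximated is $\mathcal Y=\mathcal A_i+\mathcal N_{i,l}$. Its set of unfitted labels is $U=\{i,\dots,R\}$ if $l=1$, and $U=\{i\}$ otherwise. Relabeling defines a tracked run for every order $\pi$.

### A. Incoherence

Let $K\ge1$ be a large constant, and set

$$\mu=\Lambda n^{-1/2},\qquad \tau=\Lambda n^{-1/4},\qquad \delta_h=\sqrt{2^h/n^{d-1}}+\Lambda^2n^{-1/4},$$

$$\varepsilon=K^d\Big(\sqrt{R\Lambda/n^{d-1}}+\Lambda^4n^{-1/4}\Big).$$

We choose $K$ first. We then choose $c$ in Theorem III.1 so that $\varepsilon$ is as small as needed. Until the end of the proof of Proposition V.3, constants $C$ do not depend on $K$ or $c$.

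For $0\le h\le\lceil\log_2R\rceil$, the dyadic intervals of level $h$ are the sets $\{s2^h+1,\dots,(s+1)2^h\}\cap\{1,\dots,R\}$. Two of them are *siblings* if they are the halves of an interval of level $h+1$.

Fix an odd $C^1$ function $\psi$ with $0\le\psi'\le1$, $|\psi|\le2\tau$, and $\psi(\alpha)=\alpha$ for $|\alpha|\le\tau$. Fix also an $n^{-2d}$-net $Z$ of the unit tuples, with $|Z|\le e^{Cn\Lambda}$.

A *layer* is an array $y$ with all $|y_i^k|\le2$. Given several layers, a *family* is an array obtained by selecting one layer for each mode. The layers are *incoherent* if every statistic in the table has norm below its threshold. Here $y,y'$ range over families, $I$ is dyadic of level $h$, $I'$ is its sibling, $z\in Z$, and $P$ is a set of $p$ modes. We put

$$b_p=K^p\delta_h\,n^{(d-1-p)/2}.$$

| | Statistic | Threshold |
|---|---|---|
| (S1) | $\langle y_i^k,y_j'^k\rangle$, for $i\ne j$ | $\mu$ |
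| (S2) | the matrix with columns $\bigotimes_{k\in P}y_i^k$, $i\in I$, for $1\le p\le d-2$ | $b_p$ |
| (S3) | the vector $\big(\prod_{k\in P}\psi(\langle y_i^k,z^k\rangle)\big)_{i\in I}$, for $p=d-1$ | $b_{d-1}$ |
| (S4) | $\sum_{i\in I}\prod_{k=1}^d\psi(\langle y_i^k,z^k\rangle)$ | $Kb_{d-1}\sqrt\Lambda$ |
| (S5) | $J_{y,I}^*J_{y',I'}$ | $Kb_{d-1}\sqrt\Lambda$ |

Statistics (S3) and (S4) are $CR$-Lipschitz in $z$, so their bounds extend to all unit $z$ after doubling. The last threshold, summed over the levels, is at most $C\varepsilon$.

Call $i$ *heavy* for $(y,z)$ if $|\langle y_i^k,z^k\rangle|>\tau$ for some $k$.

**Lemma V.1.** *Let $y,y'$ be families of incoherent layers.*

*(i) The strictly lower and strictly upper block triangular parts of $J_y^*J_{y'}$ have norm at most $C\varepsilon$. Also $\|J_y\|\le C$.*

*(ii) For unit $z$, at most $8d/\tau^2$ labels are heavy. If $\Gamma$ contains them and $|\Gamma|\le C/\tau^2$, then for every mode $k$ and every interval $I$,*

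$$\sum_{i\in\Gamma}\langle y_i^k,z^k\rangle^2\le\max_i|y_i^k|^2+\frac C\Lambda,\qquad \Big|\sum_{i\in I\setminus\Gamma}\langle[y_i],[z]\rangle\Big|\le C\varepsilon. \tag{6}$$

*Proof.* We use the classical dyadic splitting of a triangle (see [16]). Each pair $i\ne j$ is separated by exactly one pair of siblings. At a given level, the resulting rectangles have disjoint rows and disjoint columns. Summing (S5) over the levels bounds the triangular parts. The diagonal blocks are bounded, which gives (i).

By (S1) and Gershgorin's theorem, the sum of $\langle y_i^k,z^k\rangle^2$ over any $s$ labels is at most $\max_i|y_i^k|^2+s\mu$. Since $\mu=\tau^2/\Lambda$, this proves the count and the first inequality in (6).

Outside $\Gamma$, the function $\psi$ acts as the identity. The truncated products on $\Gamma$ have total absolute value at most $C\tau^{d-2}\le C\varepsilon$. Every interval is a disjoint union of dyadic intervals, at most two per level. Thus (S4) gives the second inequality. ∎

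The same splitting shows that a triangular truncation, in any order, increases the norm of a block matrix by at most a factor $C\Lambda$.

**Lemma V.2.** *Suppose that $\big||a_i^k|^2-1\big|<\mu$ for all $i,k$. Suppose also that the layers $x_0,x_1,\dots$ computed so far, with missing entries set to zero, are incoherent. Then at every step up to and including the next one:*

*(i) $(a_j,\mathcal Y-\mathcal A_j)$ is $C\varepsilon$-regular for all $j\in U$. In particular, the step is defined and $|u_{i,l}|\le C_1\varepsilon$.*

*(ii) Inequality (4) holds with error $C(\varepsilon+1/\Lambda)$.*

*Moreover, for every interval $I$ of computed entries,*

$$\Big\|\sum_{j\in I}([x_{j,l}]-\mathcal A_j)\Big\|_\sigma\le C\varepsilon. \tag{7}$$

*Proof.* Fix a unit $z$, and let $\Gamma$ consist of the heavy labels of $x_0$, $x_{l-1}$ and $x_l$. The tensor $\mathcal Y-\mathcal A_j$ is a signed sum of at most four interval sums from these layers, all omitting label $j$.

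By (6) and Cauchy–Schwarz in two modes, each interval sum has inner product with $[z]$ at most $2^d+C(\varepsilon+1/\Lambda)$ in absolute value. If $z^k=a_j^k/|a_j^k|$, apply (S1) in mode $k$ and Cauchy–Schwarz in two other modes. The bound becomes $C(\mu+\varepsilon)$. This proves (i).

For (7), the labels outside $\Gamma$ contribute $O(\varepsilon)$. On $\Gamma$, expand by (1). Each term has one factor of norm at most $C_1\varepsilon$, and Cauchy–Schwarz applies to two other modes.

By (7), $\mathcal Y$ differs from $\sum_{j\in U}\mathcal A_j$ by $O(\varepsilon)$ in spectral norm. Put $\alpha_j=|\langle\mathcal A_j,[z]\rangle|$. The arithmetic–geometric mean inequality and (6) give $\sum_{j\in\Gamma}\alpha_j^{2/d}\le1+C/\Lambda$. Hence

$$\sum_{j\in U\cap\Gamma}\alpha_j\le(1+C/\Lambda)\max_{j\in U}\alpha_j^{1-2/d}.$$

Together with (6), this proves (ii). ∎

### B. The iterates remain incoherent

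**Proposition V.3.** *Fix $\nu>0$. For $K$ large and then $c$ small, if $R\le c\,n^{d-1}/\Lambda$, the following holds with probability at least $1-n^{-\nu}$. All factors satisfy $\big||a_i^k|^2-1\big|<\mu$, the tracked run is defined for $n$ sweeps, and the layers*

$$x_0,\dots,x_n,\qquad v_l=u_l/(C_1\varepsilon)\quad(1\le l\le n)$$

*are incoherent.*

*Proof.* We verify the hypotheses of Lemma A.1, with failure parameter $p=n^{-\nu'}$ for a large constant $\nu'$.

*Continuation.* Start with all layers equal to zero. Insert their entries in the order of computation, placing $v_{i,l}$ just after $x_{i,l}$. Insert each entry gradually, multiplied successively by $1/n,2/n,\dots,1$. This takes polynomially many stages.

At stage $t$, let $F_t(g)$ list all statistics of the current layers, divided by their thresholds. Include also the numbers $(|a_i^k|^2-1)/\mu$. The norm of the list is the maximum of the individual norms. Let $\Omega_t$ be the set of $g$ for which $F_0,\dots,F_t$ are defined and have norm less than one.

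Lemmas V.2 and IV.1 show that $F_t$ is defined and $C^1$ on $\Omega_{t-1}$. One stage changes a statistic by at most $C/n$; for (S5), use Lemma V.1(i). All thresholds are at least $\mu$, so $\|F_t-F_{t-1}\|\le1/10$. Bernstein's inequality gives $\mathbb P(\|F_0\|>1/2)\le p$.

*Symmetry.* Replace $a_i^k$ by $\sigma_i^ka_i^k$, with signs such that $\prod_k\sigma_i^k$ does not depend on $i$. Since $\zeta$ is odd, this is induced by a measure-preserving change of $g$. It maps $\mathcal T$ to $\pm\mathcal T$. By uniqueness in Lemma IV.1, every layer undergoes the same sign changes. The norms of all statistics, and hence the sets $\Omega_t$, are invariant.

Every entry of (S1)–(S5) changes sign under one of these symmetries:

- For (S1), flip mode $k$ and one other mode at label $i$.
- For column or entry $i$ of (S2) or (S3), flip one mode in $P$ and one outside $P$ at label $i$.
- For (S4), flip the first mode at every label.
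- For a row of (S5) with label $i$ and mode $k$, flip mode $k$ and one other mode at label $i$.

These statistics therefore have mean zero after multiplication by any invariant cutoff. The remaining entries satisfy $\mathbb E\big||a_i^k|^2-1\big|/\mu\le C/\Lambda$. This verifies hypothesis (b).

*Derivative of the layers.* Fix $g\in\Omega_t$, and differentiate in any direction. By (5),

$$\dot{\mathcal N}_{i,l}=\sum_{j\ne i}J_{a_j}\dot a_j-\sum_{j<i}J_{x_{j,l}}\dot x_{j,l}-\mathbf 1_{l>1}\sum_{j>i}J_{x_{j,l-1}}\dot x_{j,l-1}.$$

On the fully inserted entries, Lemmas IV.1(ii) and V.1(i) give

$$|\dot u_l|\le C\varepsilon\big(|\dot a|+|\dot u_l|+|\dot u_{l-1}|\big),\qquad u_0=0.$$

By induction, $|\dot u_l|\le C\varepsilon|\dot a|$ uniformly in $l$. At most one entry $x_{i,l}$ is partly inserted. For that entry, $\|\dot{\mathcal N}_{i,l}\|\le C|\dot a|$ gives $|\dot x_{i,l}|\le C|\dot a|$. Every current layer, including each $v_l$, thus satisfies $|\dot y|\le C|\dot a|$.

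Now take the direction to be an independent standard Gaussian vector $g'$. Each array $(\dot y_i^m)_i$ is centered Gaussian with covariance at most $(C/n)I$. The derivative of a statistic is a sum of boundedly many terms, each linear in one such array. By (T2), we may bound each term after replacing that array by $(C\gamma_i)_i$, where the $\gamma_i$ are independent $N(0,I/n)$ vectors. All other quantities in the term are fixed and satisfy (S1)–(S5).

*Derivative of the statistics.* The following bounds hold simultaneously with probability at least $1-p$ over $g'$. There are polynomially many statistics apart from the choice of $z$, and we take a union bound over $Z$ where needed. Note that $b_{p-1}/\sqrt n=b_p/K$.

For (S1) and the squared factor norms, the derivative is at most $C\sqrt{\Lambda/n}=o(\mu)$.

For (S2), a term has independent columns $\gamma_i\otimes w_i$, where $W=[w_i]$ has norm at most $b_{p-1}$. When $P$ is a single mode, $W$ is a row of ones and the bound still holds. The expected sum of the outer products of the columns is $n^{-1}I\otimes WW^*$. All $|\gamma_i|\le2$ except with exponentially small probability. By (T5), the term has norm at most

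$$C\big(b_{p-1}/\sqrt n+\sqrt\Lambda\big)\le Cb_p/K.$$

For (S3), a term has entries $\langle\gamma_i,z^m\rangle w_i$. Here $|w_i|\le2\tau$, and $|w|\le b_{d-2}$ by (S2). Its expected norm is at most $b_{d-2}/\sqrt n$. By (T3) and the union bound over $Z$, its norm is at most

$$C\big(b_{d-2}/\sqrt n+\tau\sqrt\Lambda\big)\le Cb_{d-1}/K.$$

For (S4), a term is Gaussian with variance at most $b_{d-1}^2/n$, by (S3). The union bound over $Z$ gives $Cb_{d-1}\sqrt\Lambda$.

For (S5), it suffices by symmetry to differentiate the first factor. Consider its mode-$k$ part, differentiated in mode $m\ne k$. Put $w_i=\bigotimes_{r\ne k,m}y_i^r$. Let $Q_{i\beta}$ map $\xi\in\mathbb R^n$ to $\xi\otimes e_\beta\otimes w_i$, with $\xi$ in mode $k$ and the basis vector $e_\beta$ in mode $m$. The term is a Gaussian matrix $M$ with independent block rows

$$M_i=\sum_{\beta=1}^n\gamma_{i\beta}\,Q_{i\beta}^*J_{y',I'},\qquad i\in I.$$

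Its first variance satisfies

$$\|\mathbb EM^*M\|=n^{-1}\big\|J_{y',I'}^*(I\otimes I\otimes WW^*)J_{y',I'}\big\|\le Cb_{d-2}^2/n.$$

The other variance, $\mathbb EMM^*$, is block diagonal. Fix $i$ and a unit vector $\xi$, and put $z^k=\xi$ and $z^r=y_i^r$ for $r\ne k,m$. The quadratic form of block $i$ at $\xi$ is $n^{-1}\sum_\beta|J_{y',I'}^*Q_{i\beta}\xi|^2$. Separating mode $m$ of $J_{y',I'}$ from the other modes bounds it by

$$\sum_{j\in I'}\prod_{r\ne m}\langle z^r,y_j'^r\rangle^2+\frac Cn\sum_{s\ne m}\sum_{j\in I'}\prod_{r\ne m,s}\langle z^r,y_j'^r\rangle^2 .$$

The second part is at most $Cb_{d-2}^2/n$, by (S2). The first part vanishes if some $z^r$ is zero. Otherwise, normalize the $z^r$ to define heavy labels. The non-heavy labels contribute at most $Cb_{d-1}^2$, by (S3). For the heavy labels, choose a mode $r\notin\{k,m\}$. Since $i\notin I'$, the factor in that mode is at most $\mu^2$. Applying (6) in mode $k$ bounds their contribution by $C\mu^2$. Both variances are therefore at most $Cb_{d-1}^2$, and (T4) gives $\|M\|\le Cb_{d-1}\sqrt\Lambda$.

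Every derivative is thus at most $C/K+o(1)$ times its threshold. For large $K$, this verifies hypothesis (c). Lemma A.1 completes the proof. ∎

### C. Convergence with random tie-breaking

*Proof of Theorem III.1.* Work on the event of Proposition V.3. For $l\ge2$, expand (5) by (1). The inequality $|u_{i,l}|\le C|J_{x_{i,l}}^*\mathcal N_{i,l}|$ and Lemma V.1(i) give $|u_l|\le C\varepsilon(|u_l|+|u_{l-1}|)$. Hence

$$|u_1|\le C\varepsilon\sqrt R,\qquad |u_l|\le C\varepsilon|u_{l-1}|. \tag{8}$$

The same argument applies to any initial segment of sweep $l$. Since $\|[x_{i,l}]-\mathcal A_i\|=(1+O(\varepsilon))|u_{i,l}|$, formula (1) and Lemma V.1(i) also give

$$\|\mathcal E[l]\|^2=(1+O(\varepsilon))|u_l|^2. \tag{9}$$

These estimates persist after sweep $n$, when $|u_n|\le2^{-n}\sqrt R$. Indeed, suppose that the previous sweep and the current partial sweep have errors at most $|u_n|$. Then $\mathcal N_{i,l}$ and the next error both have norm at most $CR|u_n|$, which is exponentially small. The triangular bounds for the true factors transfer to the perturbed families. So (8) holds for the longer segment and restores the hypothesis.

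The tracked run therefore converges at rate $C\varepsilon$. At each step, the hypotheses of Lemma IV.2 hold when $c$ is small. For the first $n$ sweeps this is Lemma V.2, and afterwards $\mathcal Y-\mathcal A_i$ is exponentially small. Thus step $i$ of the first sweep has exactly $R-i+1$ candidates, and every later step has exactly one.

Let $\mathscr G_\pi$ be the event of Proposition V.3 for the order $\pi$. By exchangeability, each $\mathscr G_\pi$ has probability at least $1-n^{-\nu}$. For factors in $\mathscr G_\pi$, the randomized algorithm follows the tracked run in order $\pi$ with probability exactly $1/R!$. Different orders give different runs. The probability of success is therefore at least

$$\frac1{R!}\sum_\pi\mathbb P(\mathscr G_\pi)\ge1-n^{-\nu}. \qquad ∎$$

### D. Convergence with best rank-1 approximations

Now let $d=3$, with Gaussian factors. The order chosen by best approximations depends on the factors, so we treat all $R!$ orders at once. For each order, we find nearby factors for which that order is good, and transfer the errors of their run.

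In this subsection, $\lesssim$ hides a power of $\Lambda$ whose exponent does not depend on $C_2$. Put

$$\kappa=\Lambda^{-C_2/2},\qquad \rho=\kappa n^{1/4}.$$

Then $R\le n\rho^2$, $\varepsilon\lesssim n^{-1/4}$ and $\mu\rho^2\lesssim1$. We use Proposition V.3 with a sufficiently large exponent $\nu'$. For an order $\pi$, define

$$\mathcal S_i^\pi=\sum_{j\text{ after }i}\mathcal A_j,\qquad G^\pi(a)=(J_{a_i}^*\mathcal S_i^\pi)_{i\le R}.$$

Let $A^k$ be the $n\times R$ factor matrix of mode $k$.

**Lemma V.4.** *With probability $1-O(n^{-\nu'})$, the following hold.*

*(E1) The entries of $A^{k*}A^k-I$ are at most $\mu$ in absolute value, and $\|A_U^k\|^2\lesssim1+|U|/n$ for all label sets $U$.*

*(E2) The block off-diagonal part of $J_a^*J_a$ has norm $\lesssim n^{-1/4}$.*

*(E3) For all $\pi$ and all $U$ with $|U|\le\lceil\rho^2\rceil$, we have $\sum_{i\in U}\|H_{a_i}(\mathcal S_i^\pi)\|^2\lesssim\kappa^2$.*

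*Proof.* The first part of (E1), and (E2), follow from Proposition V.3 and Lemma V.1. The second part of (E1) follows from (T3), (T4) and a union bound over sets of each size.

For (E3), it suffices to treat the Hessian block of modes 1 and 2. It equals $A^1B_i^*$, where $B_i$ has columns $\mathbf 1_{j\text{ after }i}\langle a_i^3,a_j^3\rangle a_j^2$. Stack the $B_i$, $i\in U$, into a matrix $B$. This is a triangular truncation of the matrix $B^0$ with columns $w_j\otimes a_j^2$, where

$$w_j=\big(\mathbf 1_{i\ne j}\langle a_i^3,a_j^3\rangle\big)_{i\in U}.$$

Condition on $A^3$ satisfying (E1). Then $|w_j|\lesssim n^{-1/4}$, and $W=[w_j]$ has norm $\lesssim\rho$. The Gaussian matrix $B^0$ has both variances at most $\|W\|^2/n+\max_j|w_j|^2\lesssim n^{-1/2}$. Its norm has Lipschitz constant $\max_j|w_j|/\sqrt n$ in the underlying standard Gaussians. There are at most $e^n$ sets $U$. By (T3) and (T4), $\|B^0\|\lesssim n^{-1/4}$ for all of them, except with probability $e^{-n}$. Hence $\|B\|\lesssim n^{-1/4}$ for all $U$ and $\pi$.

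Now condition on $A^2$ as well, and consider the seminorm $f(A^1)=(\sum_{i\in U}\|A^1B_i^*\|^2)^{1/2}$. Each $A^1B_i^*$ has the law of an $n\times n$ matrix with independent $N(0,1/n)$ entries, multiplied by $(B_iB_i^*)^{1/2}$. Thus $\mathbb Ef\lesssim\rho n^{-1/4}=\kappa$.

For any unit vectors $\xi_i$, the matrix $[B_i^*\xi_i]_{i\in U}$ has norm at most $\|B\|$. So $f$ is $\|B\|$-Lipschitz in the entries of $A^1$. By (T3), the union bound over $U$ and $\pi$ costs $\lesssim n^{-1/4}\sqrt{R/n}\le\kappa$. ∎

**Lemma V.5.** *With probability at least $1-n^{-\nu}$, properties (E1)–(E3) hold and, for every $\pi$, there are factors $a'\in\mathscr G_\pi$ with*

$$|a-a'|\lesssim\rho,\qquad |G^\pi(a)-G^\pi(a')|\lesssim\kappa.$$

*Proof.* Put $\Psi_\pi(a)=(a/\rho,G^\pi(a)/\kappa)$, and let $f_\pi(a)$ be the distance from $\Psi_\pi(a)$ to $\Psi_\pi(\mathscr G_\pi)$. Let $\Theta(a)$ be the largest ratio of a left side to its bound in (E1)–(E3). Put $\chi=\min\{1,(2-\Theta)_+\}$.

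On the support of $\chi$, the factor norms are bounded. There, $f_\pi$ and the gradient of $\chi$ are at most $n^{C_0}$, with $C_0$ absolute. Since $f_\pi=0$ on $\mathscr G_\pi$, we have $\mathbb E\chi f_\pi\le n^{C_0-\nu'}$.

At a point of differentiability, $|\dot f_\pi|\le|\dot\Psi_\pi|$ in every direction. So $\dot f_\pi=\langle\xi_\pi,\dot\Psi_\pi\rangle$ for a vector $\xi_\pi$ of norm at most one. Moreover,

$$\dot G_i^\pi=H_{a_i}(\mathcal S_i^\pi)\dot a_i+\sum_{j\text{ after }i}J_{a_i}^*J_{a_j}\dot a_j .$$

Work on the support of $\chi$, and separate the terms with the $\lceil\rho^2\rceil$ largest Hessians. By (E3), their total norm is $\lesssim\kappa\max_i|\dot a_i|$, and every other Hessian has norm $\lesssim\kappa/\rho$. By (E2), the whole remaining linear map has norm $\lesssim\kappa/\rho$.

In a standard Gaussian direction $g'$, each $\dot f_\pi$ is therefore a term $\lesssim\max_i|\dot a_i|$ plus a centered Gaussian variable of standard deviation $\lesssim1/(\rho\sqrt n)\le R^{-1/2}$. As $\log R!\le CR\Lambda$, the maximum over $\pi$ is at most a fixed power of $\Lambda$, with superpolynomially small expected excess.

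Apply (T1) to $(\chi f_\pi)_\pi$ and the convex function $(\|\cdot\|_\infty-\Lambda^C)_+$, for large $C$. The derivative of $\chi$ vanishes almost everywhere on the event of Lemma V.4, so it contributes $O(n^{2C_0-\nu'})$. Markov's inequality now gives $\max_\pi\chi f_\pi\lesssim1$ with the required probability, when $\nu'$ is large. ∎

*Proof of Theorem III.2.* Work on the event of Lemma V.5. Fix any order, relabel it as $1,\dots,R$, and take the corresponding $a'$. Primes refer to the tracked run for $a'$. Put $\Delta=a-a'$, so that $|\Delta|\lesssim\rho$ and $|\Delta_i|\le C$.

*Sums of true terms.* For unit $z$, property (E1) bounds the $s$-th largest value of $\langle a_j^k,z^k\rangle^2$ by $\lesssim1/s+1/n$. Let $\Gamma$ consist of the labels of the $\lceil n^{1/4}\rceil$ largest values in each mode. Then

$$\sum_{j\notin\Gamma}|\langle\mathcal A_j,[z]\rangle|\lesssim n^{-1/8}+Rn^{-3/2}\lesssim\kappa.$$

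On $\Gamma$, the Gram matrices differ from the identity by $O(\mu n^{1/4})$. The proof of Lemma V.2 now applies to every subset sum of the $\mathcal A_j$. Such a sum has spectral norm at most 2 and satisfies (4) with error $\lesssim\kappa$. If it omits $i$, it forms with $a_i$ a regular pair with parameter $\lesssim\kappa$.

*An approximate run.* For $l=1,2,3$, put

$$\tilde x_{i,l}=a_i+u'_{i,l},\qquad \mathcal D_{i,l}=[\tilde x_{i,l}]-\mathcal A_i,\qquad \mathcal D'_{i,l}=[x'_{i,l}]-\mathcal A'_i .$$

Apply Lemma V.1(i) to families containing the layers $v'_l$. For $k\ne m$, the Khatri–Rao matrices with columns $u_{i,l}'^k\otimes a_i'^m$ or $u_{i,l}'^k\otimes u_{i,l}'^m$ then have norm $\lesssim n^{-1/4}$. Replacing $a'$ by $a$ adds $\lesssim n^{-1/4}|\Delta|$. Therefore

$$\|J_{x'_l}-J_{a'}\|\lesssim n^{-1/4},\qquad \|J_y-J_a\|\lesssim\kappa \tag{10}$$

for every family $y$ formed from $a$ and $\tilde x_l$.

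If vectors $w_j$ have norms at most 2 and mutual inner products at most $\mu$ in absolute value, then

$$\Big\|\sum_{j\in I}w_j\otimes\Delta_j^k\otimes\Delta_j^m\Big\|^2\le4\sum_{j\in I}|\Delta_j|^4+\mu|\Delta_I|^4\lesssim|\Delta_I|^2. \tag{11}$$

The difference $\mathcal A_j-\mathcal A'_j$ is $J_{a'_j}\Delta_j$ plus three terms of this form, with $w_j$ a factor of $a_j$ or $a'_j$. Up to the order of the modes, the terms of $\mathcal D_{j,l}-\mathcal D'_{j,l}$ have the forms $u'\otimes a'\otimes\Delta$, $u'\otimes u'\otimes\Delta$ and $u'\otimes\Delta\otimes\Delta$. The Khatri–Rao bounds handle the first two, and (11) with $w$ taken from $v'_l$ handles the third. So for every interval $I$,

$$\Big\|\sum_{j\in I}(\mathcal A_j-\mathcal A'_j)\Big\|\lesssim|\Delta_I|,\qquad \Big\|\sum_{j\in I}(\mathcal D_{j,l}-\mathcal D'_{j,l})\Big\|\lesssim n^{-1/4}|\Delta_I|. \tag{12}$$

Together with (7), this gives $\|\sum_{j\in I}\mathcal D_{j,l}\|_\sigma\lesssim\kappa$.

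We also need a consequence of dyadic splitting. Suppose that linear maps $L_i$ satisfy $\sum_i|L_i\mathcal Z|^2\le\beta^2\|\mathcal Z\|^2$ for all $\mathcal Z$, and that $\|\sum_{j\in I}\mathcal Z_j\|\le\beta'|\Delta_I|$ for all intervals. Each level then contributes at most $\beta\beta'|\Delta|$, so

$$\Big(\sum_i\Big|L_i\sum_{j<i}\mathcal Z_j\Big|^2\Big)^{1/2}\le C\Lambda\beta\beta'|\Delta|. \tag{13}$$

The same holds with $j\le i$ or $j>i$.

*Its defect.* Define $\tilde{\mathcal N}_{i,l}$ by (5), using $\tilde x$. The residual after step $(i,l)$ of the approximate run is $\mathbf 1_{l=1}\mathcal S_i-\mathcal Q_{i,l}$, where

$$\mathcal Q_{i,l}=\sum_{j\le i}\mathcal D_{j,l}+\mathbf 1_{l>1}\sum_{j>i}\mathcal D_{j,l-1}.$$

Let $e_{i,l}$ be $J_{\tilde x_{i,l}}^*$ applied to this residual. Its primed counterpart is zero. Subtracting it and suppressing the indices $i,l$, we obtain

$$\begin{aligned}
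e={}&-J_{\tilde x}^*(\mathcal Q-\mathcal Q')-(J_{\tilde x}-J_{x'})^*\mathcal Q'\\
&+\mathbf 1_{l=1}\Big\{(J_a^*\mathcal S-J_{a'}^*\mathcal S')+(J_{x'}-J_{a'})^*(\mathcal S-\mathcal S')\\
&\hspace{4em}+(J_{\tilde x}-J_a-J_{x'}+J_{a'})^*\mathcal S\Big\}.
\end{aligned}$$

As an array indexed by $i$, each of the five terms has norm $\lesssim\kappa$:

- The first and fourth are bounded by (10), (12) and (13).
- The second is $\lesssim n^{-1/4}|\Delta_i|$ at label $i$, by (7).
- The third is bounded by Lemma V.5.
- The fifth is at most $C\|\mathcal S_i\|_\sigma|u'_{i,1}||\Delta_i|$ at label $i$, because $J_x$ is quadratic in $x$.

Thus $|e_l|\lesssim\kappa$. The distances $\operatorname{dist}(u'_{i,l},V_{a_i})\le C|u'_{i,l}||\Delta_i|$ also form a vector of norm $\lesssim\kappa$.

*Stability.* Put $\omega=\sqrt\kappa$ and $w_l=x_l-\tilde x_l$, with $w_0=0$. Take $C_2$ so large that $\omega$ dominates every quantity $\lesssim\kappa$ in this proof and $\Lambda\omega\to0$. We show by induction over the steps that the tracked run for $a$ is defined and that $|w_l|\le\omega$ on the computed entries.

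By (10) and the induction hypothesis, families formed from $a$, $\tilde x_l$ and the computed entries of $x_l$ satisfy $\|J_y-J_a\|\le C\omega$. By (1), interval sums of $[x_{j,l}]-[\tilde x_{j,l}]$ have norm at most $C\omega$. Hence (7) holds with bound $C\omega$. Combined with the bounds on subset sums, this shows that the next step is $C\omega$-regular and satisfies the hypotheses of Lemma IV.2. Its new error is at most $C\omega$.

Including the new entry, we still have $|w_l|\le C\omega$. By (E2), the triangular parts of $J_y^*J_{y'}$ have norm at most $C\Lambda\omega$ for all the families involved. Lemma IV.1(iii) and (1) bound $|w_l|$ by a quantity $\lesssim\kappa$ plus

$$C\Lambda\omega(|w_l|+|w_{l-1}|)\le C\Lambda\kappa.$$

So $|w_l|\lesssim\kappa$, which closes the induction for three sweeps.

By (8), $|u'_3|\lesssim n^{-3/4}\sqrt R\le\kappa$, and hence $|u_3|\lesssim\kappa$. From then on, repeat the induction with $\tilde x_l=a$ for all $l\ge3$. The defect is now zero, so the run is defined for all $l$. The proofs of (8) and (9) apply throughout with $C\Lambda\omega$ in place of $\varepsilon$. The tracked run therefore converges at rate $1/2$.

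This holds for every order. The first $i$ steps of a tracked run depend only on the first $i$ labels of its order. By Lemma IV.2, every run that chooses candidates is consequently a tracked run for some order. ∎

## VI. Conclusion

For random cubical tensors of fixed order, cyclic refitting removes the errors of rank-1 deflation. With random tie-breaking, DCPD recovers the terms at a linear rate up to rank $c\,n^{d-1}/\log n$. With best rank-1 approximations, it does so for three-way tensors with Gaussian factors up to rank $n^{3/2}/\operatorname{polylog}n$. We have not proved that best rank-1 approximations succeed in the whole range of Theorem III.1. That would require controlling how the greedy order depends on the factors. Whether the logarithm in Theorem III.1 can be removed also remains open.

## Appendix: Gaussian Tools and a Continuation Lemma

Below, $g$ and $g'$ are independent standard Gaussian vectors in $\mathbb R^N$. We use the following published results.

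**(T1)** [14, Theorem 2.2]. If $G$ is a bounded, locally Lipschitz map into a finite-dimensional normed space and $\varphi$ is convex, then
$$\mathbb E\varphi(G(g)-\mathbb EG)\le\mathbb E\varphi\big(\tfrac\pi2G'(g)g'\big).$$

**(T2)** [17]. If $W,W'$ are centered Gaussian vectors with $\operatorname{Cov}W\preceq\operatorname{Cov}W'$, then $\mathbb P(\|W\|>r)\le\mathbb P(\|W'\|>r)$ for every seminorm.

**(T3)** [18, Chapters 1 and 3]. If $f$ is $L$-Lipschitz, then $\mathbb P(f(g)>\mathbb Ef+r)\le e^{-r^2/2L^2}$. For a centered Gaussian vector $W$, the quantity $(\mathbb E\|W\|^2)^{1/2}$ is at most an absolute constant times the median of $\|W\|$.

**(T4)** [19]. For a centered Gaussian $N_1\times N_2$ matrix $M$, put $s^2=\max\{\|\mathbb EMM^*\|,\|\mathbb EM^*M\|\}$. Then $\mathbb P(\|M\|\ge r)\le(N_1+N_2)e^{-r^2/2s^2}$.

**(T5)** [19, matrix Chernoff inequality]. Let $w_i\in\mathbb R^{N_1}$ be independent with $|w_i|^2\le L$, and put $S=\sum_iw_iw_i^*$. If $r\ge e^2\|\mathbb ES\|$, then $\mathbb P(\|S\|\ge r)\le N_1e^{-r/L}$.

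**Lemma A.1.** *Put $\Omega_{-1}=\mathbb R^N$. For $t=0,\dots,t_*$, let $F_t$ be a $C^1$ map from $\Omega_{t-1}$ to a fixed finite-dimensional normed space, and let*

$$\Omega_t=\{g\in\Omega_{t-1}:\|F_t(g)\|<1\},\qquad \Phi_t=\max_{s\le t}\|F_s\|\ \text{ on }\Omega_t.$$

*Suppose that for some $p\le1/2$:*

*(a) $\mathbb P(\|F_0\|>1/2)\le p$, and $\|F_t-F_{t-1}\|\le1/10$ on $\Omega_{t-1}$ for $t\ge1$;*

*(b) $\|\mathbb E[\mathbf 1_{\Omega_t}\chi(\Phi_t)F_t]\|\le1/10$ for every $t$ and every continuous $\chi:[0,1]\to[0,1]$;*

*(c) $\mathbb P_{g'}(\|F_t'(g)g'\|>1/50)\le p$ for every $t$ and every $g\in\Omega_t$.*

*Then $\mathbb P(\Omega_{t_*})\ge1-C(t_*+1)^2\sqrt p$, with $C$ absolute.*

*Proof.* Let $\chi$ equal 1 on $[0,0.6]$, equal 0 on $[0.8,1]$, and be linear in between. Fix $t\ge1$. Put $G=\chi(\Phi_t)F_t$ on $\Omega_t$, and $G=0$ elsewhere.

By induction on $t$, the set $\Omega_t$ is open and its subset $\{\Phi_t\le0.8\}$ is closed in $\mathbb R^N$. So $G$ is bounded and locally Lipschitz on $\mathbb R^N$. Almost everywhere,

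$$\|G'(g)g'\|\le5\cdot\mathbf 1_{\Omega_t}\max_{s\le t}\|F_s'(g)g'\|.$$

Apply (T1) with $\varphi=(\|\cdot\|-0.2)_+$. This gives

$$\mathbb E\varphi(G-\mathbb EG)\le10\sum_{s\le t}\mathbb E\Big[\mathbf 1_{\Omega_s}\big(\|F_s'(g)g'\|-\tfrac1{50}\big)_+\Big]\le C(t+1)\sqrt p .$$

The last inequality uses (c), the moment bound in (T3), and Cauchy–Schwarz.

Suppose that $t$ is the first index with $\|F_t\|>1/2$. By (a), $g\in\Omega_t$ and $\Phi_t\le0.6$, so $G=F_t$. By (b), $\varphi(G-\mathbb EG)\ge0.2$. This event therefore has probability at most $C(t+1)\sqrt p$. Summing over $t$, and adding the case $t=0$, proves the lemma. ∎
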